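\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\noindent{\Large Near-oracle determination of class-specific training sample sizes for arbitrary densities}

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

\noindent
The excess error of a classifier built from estimated class densities is at most the prior-weighted sum of their $L_1$ errors. When training samples can be ordered by class, one would like to divide a budget of $N$ observations so that this sum is small. The best division depends on the bias of each estimate, which cannot be usefully bounded from data without assumptions. We show that no such bound is needed. Consider $c\le N/32$ classes with known priors, and a family of $M$ estimators, each an average of a fixed kernel of bounded $L_1$ norm. An oracle knows the densities and chooses a sample size and an estimator for every class. We give a sequential rule whose weighted $L_1$ risk is, for all densities, at most a constant multiple of the oracle's, plus a term of order $\sqrt{c\log(MN)/N}$. The constants depend only on the bound on the kernels. The proof rests on an extrapolation inequality: if a sample $k$ times larger would remove most of the present error, then a fraction of order $1/k$ of that error is visible in the present sample. For smooth densities with class-specific variables, the rule attains the minimax weighted $L_1$ rate up to the additive term, without knowing the variables or the smoothness of any class. When the number of classes grows with $N$, no rule with a bounded number of stages has the same guarantee, and no rule at all can match the oracle for the exact classification error.

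\section{Introduction}

The classes of a multiple-class problem are seldom equally hard to describe. One may be determined by a single variable, and another by a rough function of six. If training samples can be collected class by class, equal sample sizes spend most of the budget where it is not needed. With $c$ classes, the budget required for a given accuracy can then be too large by a factor of order $c$.

\citet{chen2022} raise this issue for a kernel density classifier in which each class has its own variables, selected by the rodeo of \citet{liu2007}. Following \citet{ryzin1966}, they bound the excess error by a weighted sum of $L_1$ errors. They then propose a two-stage procedure, in which a pilot study estimates the number of relevant variables and some second-derivative functionals of each class, and an asymptotic formula turns these into sample sizes. They do not prove that the resulting allocation is close to the best one. This paper asks whether any procedure can have that property, and what must be assumed about the densities.

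Choosing which class to sample is known as active class selection, and has mostly been studied empirically \citep{lomasky2007,kottke2021}. Guarantees against an oracle allocation are available for estimating several means \citep{antos2010}, several distributions on a finite alphabet \citep{shekhar2020}, and several low-rank matrices \citep{locatelli2019}. In these models the error of each estimate can itself be estimated or bounded from the data. Density estimation is different. Confidence sets adapt to unknown smoothness over restricted ranges at best \citep{low1997,robins2006}, and sequential estimation with an assigned risk meets the same obstacle \citep{efromovich1995}. A class that looks simple may have fine structure that only a much larger sample can estimate. For a fixed sample size, \citet{devroye1996,devroye2001} select a nearly best bandwidth for every density. We know of no corresponding result for selecting the sample sizes.

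We prove such a result. The priors are known, the budget allows at least 32 observations per class on average, and the estimators come from a finite family of kernels of bounded $L_1$ norm. The densities are arbitrary. Our rule comes within a constant factor and a parametric term of the best weighted $L_1$ risk obtainable by choosing sample sizes and kernels with knowledge of the densities. It never learns how large the error of a class is. It computes an index that may understate the error by a factor $k$, but only when removing that error would take about $k$ times as many observations. The index divided by the present sample size therefore bounds the gain per observation from any larger sample, up to constants, and this is enough to divide a budget.

The index uses the energy distance \citep{szekely2013}. For histograms, its main component is the closeness-testing statistic of \citet{diakonikolas2021}, whose mean \citet{canonnesun2022} analyze through an integral identity. The nearly linear price of tolerating a small error in such tests on a finite alphabet is due to \citet{canonne2022}. Our contribution is an inequality that holds for arbitrary densities and kernels, in terms of the actual risk at a larger sample size, together with its consequences for allocation.

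Section 2.1 defines the classifier and the oracle. Sections 2.2 and 2.3 explain how one class is fitted and checked, and Section 2.4 gives the allocation rule. The main theorems are in Section 2.5. Section 3 applies them to class-specific variables and shows, for a growing number of classes, that a pilot study cannot replace sequential sampling. A summary follows, and all proofs are in the Supplementary.

\section{Kernel Density Classifier with Sequential Sample Size Determination}

\subsection{Nonparametric classifier and the oracle allocation}

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space, and write $\|\cdot\|$ for the norm of $L_1(\mu)$. Class $y\in\{1,\dots,c\}$ has a known prior probability $p_y>0$ and an unknown probability density $f_y$. A \emph{sampling rule} works in stages. In each stage it requests new independent observations from classes of its choice, on the basis of earlier observations and its own randomization. It may request at most $N$ observations in all.

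Given estimates $\hat f_y$, we assign $x$ to $\hat y(x)=\argmax_y p_y\hat f_y(x)$. Let $L_N$ be the error probability of the classifier, given the training data, and let $L^\star$ be that of the Bayes rule. At every $x$ we have $\max_y p_yf_y-p_{\hat y}f_{\hat y}\le\sum_y p_y|\hat f_y-f_y|$. Hence
\begin{equation}\label{eq:ryzin}
L_N-L^\star\le \mathcal D_N:=\sum_{y=1}^c p_y\|\hat f_y-f_y\|.
\end{equation}
As in \citet{chen2022}, the allocation is judged by the right-hand side.

A \emph{kernel} is a measurable function $K:\mathcal X\times\mathcal X\to\mathbb R$. On a sample $Z=(Z_1,\dots,Z_m)$ it gives the estimate
\[
K[Z](x)=\frac1m\sum_{i=1}^m K(x,Z_i).
\]
We fix a family $\mathcal K$ of $M$ kernels and a number $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
\|K(\cdot,z)\|\le\kappa\qquad\text{for all }K\in\mathcal K\text{ and }z\in\mathcal X.
\end{equation}
Histograms, higher-order kernels and piecewise polynomial projections are all allowed. Another example, on $[0,1]^d$, consists of the Gaussian product kernels that use at most $r$ of the variables, with a separate bandwidth for each from a grid of $N$ values. There $\kappa=1$ and $M\le(dN+1)^r$, and choosing a kernel means choosing both variables and bandwidths.

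For a sample $Z$ of size $m$ from $f$, put
\[
\rho(f,K,m)=\E\|K[Z]-f\|,\qquad \rho_f(m)=\min_{K\in\mathcal K}\rho(f,K,m).
\]
The risk of the oracle is
\begin{equation}\label{eq:opt}
\OPT_N=\min\Big\{\sum_y p_y\,\rho_{f_y}(m_y):\ m_y\in\{1,2,\dots\},\ \sum_y m_y\le N\Big\}.
\end{equation}
This is the exact risk at the true densities, with no supremum over a smoothness class. We also write
\[
\Lambda=\log(MN),\qquad \tau_n=16\kappa\sqrt{\Lambda/n},\qquad
\Delta_N=\Big(\sum_y p_y^{2/3}\Big)^{3/2}\sqrt{\Lambda/N}.
\]
Note that $\sqrt{\Lambda/N}\le\Delta_N\le\sqrt{c\Lambda/N}$.

\subsection{Bandwidth and variable determination}\label{sec:fit}

Consider one class, with density $f$. The class is at \emph{level} $n$ when it has $4n$ observations. We split them, in order of arrival, into four samples $Z,Z',V,V'$ of size $n$.

The first two samples select a kernel by the minimum distance method \citep{yatracos1985,devroye2001}. Let $\Phi$ be the set of functions $\sign(K[Z]-K'[Z])$ with $K,K'\in\mathcal K$. Among the candidates $u=K[Z]$, let $\hat u$ minimize
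\begin{equation}\label{eq:select}
\max_{\phi\in\Phi}\Big|\int\phi u\,d\mu-\frac1n\sum_{i=1}^n\phi(Z_i')\Big|.
\end{equation}
The fitted density is $g=\hat u_+/\|\hat u_+\|$, or any fixed density if $\|\hat u_+\|=0$.

\subsection{Checking a fitted density}\label{sec:check}

We simulate two independent samples $\tilde V,\tilde V'$ of size $n$ from $g$, and compare them with the real samples $V,V'$ in two steps.

\noindent{\it Step 1.} We ask whether a kernel estimate has the same distribution on real and simulated data. For $K\in\mathcal K$, let
\[
T_K=\|K[V]-K[\tilde V']\|+\|K[\tilde V]-K[V']\|-\|K[V]-K[V']\|-\|K[\tilde V]-K[\tilde V']\|.
\]
Each estimate here may be far too noisy to use, but the fluctuation of $T_K$ is only of order $\kappa/\sqrt n$.

\noindent{\it Step 2.} We ask whether smoothing $g$ would move it towards $f$. For $K\in\mathcal K$ and $k=1,\dots,N$, let $\tilde Z$ denote a sample of size $kn$ from $g$, and put
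\[
\psi_{K,k}(x)=2P\big(K[\tilde Z](x)>g(x)\big)-1,\qquad
U_{K,k}=\frac1n\sum_{i=1}^n\big\{\psi_{K,k}(V_i)-\psi_{K,k}(\tilde V_i)\big\}.
\]
The probability is over $\tilde Z$ only, so $\psi_{K,k}$ is determined by $g$ and requires no further data.

The \emph{visible error} of $g$ is
\begin{equation}\label{eq:S}
S=\tau_n+\max\Big\{0,\ \max_K T_K,\ \max_{K,k}U_{K,k}\Big\}.
\end{equation}

\subsection{Sample sizes of the individual classes}

Algorithm~\ref{alg} sets a price $\lambda$, and doubles the sample of every class whose weighted visible error exceeds $\lambda$ times its level. When no class qualifies, it stores the fitted densities and halves the price.

\begin{algorithm}[ht]
\caption{Classification with Sequential Sample Size Determination}\label{alg}
\KwData{a source of independent observations for each class}
\KwIn{priors $p_y$, kernels $\mathcal K$, budget $N\ge32c$}
\KwOut{densities $\hat f_y$ and the classifier $\argmax_y p_y\hat f_y$}
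\textbf{Initialization}\\
For each $y$, set $n_y=1$ and compute $(g_y,S_y)$ as in Sections \ref{sec:fit} and \ref{sec:check}\;
Set $\lambda=\max_y p_yS_y$\;
\textbf{Learning}\\
\While{not stopped}{
 $\mathcal A\leftarrow\{y:p_yS_y>\lambda n_y\}$\;
 \uIf{$\mathcal A$ is empty}{store $\hat f_y\leftarrow g_y$ for all $y$ and $\hat\lambda\leftarrow\lambda$, then set $\lambda\leftarrow\lambda/2$\;}
 \uElseIf{$4\sum_y n_y+4\sum_{y\in\mathcal A}n_y\le N$}{for all $y\in\mathcal A$, double $n_y$, draw the new observations, and recompute $(g_y,S_y)$\;}
 \Else{stop and return the stored densities\;}
}
\end{algorithm}

\subsection{Properties of the rule}

Throughout this subsection $\mathcal K$ is a finite family satisfying \eqref{eq:kappa}, and $C$ is a numerical constant. The first theorem is the extrapolation inequality. It applies to any density $g$, however it was obtained.

\begin{thm}\label{thm:check}
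Let $f$ and $g$ be probability densities, let $n\ge1$ and $N\ge2$, and compute $S$ from independent samples $V,V'$ of size $n$ from $f$. With probability at least $1-4(MN)^{-7}$,
\begin{align}
S&\le2\kappa\|f-g\|+2\tau_n,\label{eq:upper}\\
\|f-g\|&\le8\rho_f(kn)+4kS\qquad\text{for all }k=1,\dots,N.\label{eq:extrap}
\end{align}
\end{thm}

For example, let $g$ be uniform on $[0,1]$, let $f$ be uniform on half of $D$ equal cells, and let $\mathcal K$ contain the histogram on these cells. Then $\|f-g\|=1$ and $\rho_f(m)\le\sqrt{D/m}$. When $n$ is much smaller than $D$, the histogram is dominated by noise and does not improve on $g$. Nevertheless, \eqref{eq:extrap} gives $S\ge1/(8k)$ for $k=\lceil256D/n\rceil$, provided that $k\le N$. Thus $S/n$ is at least of order $1/D$, which is the gain per observation from collecting enough data for the histogram.

The next theorem is our main result.

\begin{thm}\label{thm:main}
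Let $N\ge32c$. Algorithm~\ref{alg} uses at most $N$ observations in at most $C\log^2N$ stages. For all densities $f_1,\dots,f_c$,
\begin{equation}\label{eq:main}
\E L_N-L^\star\le\E\mathcal D_N\le C\kappa\,\OPT_N+C\kappa^2\Delta_N .
\end{equation}
The same upper bound holds for $\mathcal D_N$ with probability at least $1-1/N$.
\end{thm}

The factor in front of $\OPT_N$ does not depend on the number of classes, the dimension, the budget or the densities. Some additive term is necessary. Indeed, if the densities belong to a finite list and $\mathcal K$ contains the kernel $K(x,z)=f(x)$ for each $f$ in the list, then $\OPT_N=0$.

The same index determines the total sample size when observations have a cost, which is the minimum risk formulation of \citet{robbins1959}. We state the result for one class.

\begin{thm}\label{thm:cost}
Let each observation cost $\lambda\in(0,1]$, and put $N=\lceil32/\lambda\rceil$ in the definitions of $\Lambda$ and $S$. Pass through the levels $n=1,2,4,\dots$, and stop as soon as $\min(S,1)\le\lambda n$. Let $g$ be the final fitted density and $\hat N$ the number of observations used. For every density $f$,
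\[
\E\big(\|g-f\|+\lambda\hat N\big)\le C\kappa\min_{m\ge1}\{\rho_f(m)+\lambda m\}+C\kappa^2(\lambda\Lambda)^{1/3}.
\]
\end{thm}

\section{Examples: Synthesized Classes}

\subsection{Classes with their own variables}

Let $\mathcal X=[0,1]^d$ with Lebesgue measure. In the model of \citet{chen2022}, $f_y$ depends only on the variables in a set $R_y$ of size $r_y$. Suppose that $1\le r_y\le r$, and that $f_y$ lies in the H\"older ball of smoothness $s_y\in[s_0,s_1]$ and radius $L_0\ge2$, where $s_0>0$. That is, with $l$ the largest integer below $s_y$, its derivatives up to order $l$ are bounded by $L_0$, and those of order $l$ are H\"older continuous with exponent $s_y-l$ and constant $L_0$. Put
\[
\alpha_y=\frac{s_y}{2s_y+r_y},\qquad
\Psi_N=\min\Big\{\sum_y p_y(1+m_y)^{-\alpha_y}:\ m_y\in[0,\infty),\ \sum_y m_y\le N\Big\}.
\]

\begin{thm}\label{thm:sparse}
Let $N\ge32c$. There are a family $\mathcal K$ depending only on $(d,N,r,s_1)$, and a constant $C_1$ depending only on $(r,s_0,s_1,L_0)$, such that Algorithm~\ref{alg} satisfies
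\[
\E\mathcal D_N\le C_1\Big(\Psi_N+\sqrt{c\log(dN)/N}\Big)
\]
in this model. Conversely, for any sampling rule and any estimators, which may use all the $R_y$ and $s_y$, there are densities in the model with $\E\mathcal D_N\ge\Psi_N/C_1$. The two bounds have the same order if the priors are equal and $\log(dN)\le(N/c)^{1/(2s_1+1)}$.
\end{thm}

As an illustration, take equal priors and $s_y=2$. Let one class have six variables and every other class have one. For $N\ge c^7$, the rate $\Psi_N$ is of order $c^{-1}N^{-1/5}$. With equal sample sizes, the first class alone contributes a worst-case risk of order $c^{-1}(N/c)^{-1/5}$, so the budget must grow by a factor of order $c$ to reach the same rate.

\subsection{Number of stages and choice of criterion}

Algorithm~\ref{alg} uses many stages, whereas a design based on a pilot study uses two. It also competes with an oracle for the bound \eqref{eq:ryzin}, rather than for the classification error itself. Neither feature can be removed. Let $\OPT_N^{\rm cl}$ be the smallest expected excess error of the classifier $\argmax_y p_yK_y[Z^y]$, over kernels $K_y\in\mathcal K$ and over samples $Z^y$ with sizes as in \eqref{eq:opt}.

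\begin{thm}\label{thm:limits}
Fix $J\ge2$. There is $\gamma_J>0$ such that, for arbitrarily large budgets $N$, one can find a number of classes $c\le N/32$, priors, and a family of two histogram kernels with the following properties.
\begin{enumerate}
\item[(a)] For every sampling rule with at most $J$ stages, followed by any classifier, there are densities with
\[
\E L_N-L^\star\ge\gamma_J\,N^{1/(15J+10)}\,(\OPT_N+\Delta_N).
\]
\item[(b)] In the problems for $J=2$, for every sampling rule with any number of stages, followed by any classifier, there are densities with
\[
\E L_N-L^\star\ge\gamma_2\,N^{1/40}\,(\OPT^{\rm cl}_N+\Delta_N).
\]
\end{enumerate}
\end{thm}

In these examples $c$ grows as a power of $N$. A few classes repay a large sample. Many others are nearly uniform, but cannot be told from the valuable ones until their samples reach a certain size. A rule that increases a sample size too sharply in one stage exhausts its budget on such classes.

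\section{Summary}

For the weighted $L_1$ criterion, a training budget can be divided among classes nearly as well as if the densities were known. This holds for arbitrary densities and any finite family of kernels of bounded $L_1$ norm, up to a constant factor and a parametric term. Smoothness assumptions and confidence sets are not needed. An unbounded number of stages is needed when the number of classes is allowed to grow.

The guarantee is relative to the oracle, and does not certify that the error is below a prescribed level. The oracle uses one fixed kernel for each class, so the comparison does not cover bandwidths chosen from the data separately at each point. The numerical constants in the proof are large, the computation grows with $M$, and we have not studied the rule numerically. The smallest sufficient number of stages, which is unbounded but at most of order $\log^2N$, remains open.

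\appendix
\section*{Supplementary}

\section{Proof of Theorem \ref{thm:check}}

For integrable real random variables $A,B$ with distribution functions $F,G$, let
\[
\ell(A,B)=\Big(\int(F(t)-G(t))^2\,dt\Big)^{1/2}.
\]
Suppose that $A,A',B,B'$ are independent, with primes denoting copies. Since $\E|A-B|=\int\{F(1-G)+G(1-F)\}\,dt$, we have the known identity
\begin{equation}\label{eq:energy}
2\E|A-B|-\E|A-A'|-\E|B-B'|=2\ell(A,B)^2 .
\end{equation}
The first lemma is the usual argument for ideal metrics \citep{zolotarev1976}.

\begin{lem}\label{lem:scale}
Let $\bar A$ and $\bar B$ be averages of $k$ independent copies of $A$ and of $B$. Then $\ell(\bar A,\bar B)^2\le k\,\ell(A,B)^2$.
\end{lem}

\begin{proof}
Adding the same independent variable to $A$ and $B$ convolves $F-G$ with a probability measure, so it does not increase $\ell$. Replacing the summands one at a time gives $\ell(k\bar A,k\bar B)\le k\,\ell(A,B)$. Dividing both variables by $k$ divides $\ell^2$ by $k$.
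\end{proof}

\begin{lem}\label{lem:point}
Let $a,b\in\mathbb R$ and $\psi=2P(B>b)-1$. Then
\[
|a-b|\le2\psi\cdot(a-b)+4\ell(A,B)^2+8\E|A-a|.
\]
\end{lem}

\begin{proof}
The case $a=b$ is trivial. If $a>b$, put $\beta=P(B\le b)$ and $v(t)=F(t)$. If $a<b$, put $\beta=P(B>b)$ and $v(t)=1-F(t)$. In both cases $\psi\cdot(a-b)=(1-2\beta)|a-b|$. For $t$ strictly between $a$ and $b$,
\[
(F(t)-G(t))^2\ge(\beta-v(t))_+^2\ge\beta^2-2v(t).
\]
The integral of $v$ over these $t$ is at most $\E|A-a|$. Hence
\[
\beta^2|a-b|\le\ell(A,B)^2+2\E|A-a|.
\]
Now multiply the inequality $1\le2(1-2\beta)+4\beta^2$ by $|a-b|$.
\end{proof}

We turn to the theorem. By \eqref{eq:kappa} and Fubini's theorem, for $\mu$-almost every $x$ the function $K(x,\cdot)$ is integrable under both $f$ and $g$. Thus \eqref{eq:energy} gives
\[
\E T_K=2\int\ell\big(K[V](x),K[\tilde V](x)\big)^2\,d\mu(x).
\]
Also $\E U_{K,k}=\int\psi_{K,k}(f-g)\,d\mu$. Apply Lemma~\ref{lem:point} with $a=f(x)$ and $b=g(x)$, taking for $A$ and $B$ the estimates at $x$ from samples of size $kn$ drawn from $f$ and from $g$. These are averages of $k$ copies of $K[V](x)$ and of $K[\tilde V](x)$. Using Lemma~\ref{lem:scale} and integrating over $x$, we obtain
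\begin{equation}\label{eq:pop}
\|f-g\|\le2\E U_{K,k}+2k\,\E T_K+8\rho(f,K,kn).
\end{equation}

In the other direction, $\E U_{K,k}\le\|f-g\|$. Each term of $T_K$ pairs a primed sample with an unprimed one. Therefore $\E T_K$ is unchanged if $V$ and $\tilde V$ are coupled, independently of the primed samples, so that $P(V_i\ne\tilde V_i)=\|f-g\|/2$. The triangle inequality gives $T_K\le2\|K[V]-K[\tilde V]\|$, and so
\begin{equation}\label{eq:tolerance}
\E T_K\le2\kappa\|f-g\|.
\end{equation}

Return to independent samples. Changing one of the $4n$ observations changes $T_K$ or $U_{K,k}$ by at most $4\kappa/n$. By the bounded differences inequality, each of these statistics differs from its mean by more than $\tau_n$ with probability at most
\begin{equation}\label{eq:tail}
2\exp\{-n\tau_n^2/(32\kappa^2)\}=2(MN)^{-8}.
\end{equation}
There are at most $2MN$ statistics. Suppose that none deviates by more than $\tau_n$. Then \eqref{eq:tolerance} and the bound on $\E U_{K,k}$ give \eqref{eq:upper}. Moreover all the means are at most $S$, so \eqref{eq:pop} gives \eqref{eq:extrap}. \qed

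\section{Proofs of Theorems \ref{thm:main} and \ref{thm:cost}}

\begin{lem}\label{lem:regular}
If $m\le m'$, then $\rho_f(m')\le\rho_f(m)\le3(m'/m)\rho_f(m')$.
\end{lem}

\begin{proof}
Fix $K$. The estimate from $m'$ observations is the average of the estimates from its subsamples of size $m$, so convexity gives the first inequality. Let $b=\|\E K[Z]-f\|$, and let $v(m)=\E\|K[Z]-\E K[Z]\|$ for sample size $m$. By Jensen's inequality, $b\le\rho(f,K,m')$ and $mv(m)$ is nondecreasing. It follows that $v(m')\le2\rho(f,K,m')$ and
\[
\rho(f,K,m)\le b+(m'/m)v(m')\le3(m'/m)\rho(f,K,m').\qedhere
\]
\end{proof}

\noindent{\it An event of high probability.}
Give each class an infinite sequence of observations. For every class $y$ and every power of two $n\le N/4$, define $(g_{y,n},S_{y,n})$ from the first $4n$ of them, whether or not the algorithm reaches that level.

Fix $y$ and $n$, and write $f=f_y$. Let $K^*$ attain $\rho_f(n)$, and put $u^*=K^*[Z]$. Each of the inequalities
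\[
\|u^*-f\|\le\rho_f(n)+\tau_n,\qquad
\Big|\int\phi f\,d\mu-\frac1n\sum_i\phi(Z_i')\Big|\le\tau_n\quad(\phi\in\Phi)
\]
fails with probability at most \eqref{eq:tail}. This follows from bounded differences, applied conditionally on $Z$ in the second case. Suppose that they all hold. The criterion \eqref{eq:select} is then at most $\|u^*-f\|+\tau_n$ at $u^*$, and hence also at $\hat u$. Taking $\phi=\sign(\hat u-u^*)$ gives $\|\hat u-u^*\|\le2\|u^*-f\|+2\tau_n$, so $\|\hat u-f\|\le3\rho_f(n)+5\tau_n$.

Taking the positive part does not increase this error. Normalizing adds at most $|1-\|\hat u_+\||\le\|\hat u_+-f\|$, also in the case $\|\hat u_+\|=0$. Thus $\|g_{y,n}-f\|\le6\rho_f(n)+10\tau_n$.

Now apply Theorem~\ref{thm:check} conditionally on $(Z,Z')$, and take a union bound over the fewer than $N^2$ pairs $(y,n)$. Since $N\ge32$, there is an event $\Omega$ of probability at least $1-1/N$ on which, for all these pairs,
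\begin{align}
S_{y,n}&\le\bar S_y(n):=12\kappa\rho_{f_y}(n)+22\kappa\tau_n,\label{eq:Sbar}\\
\|g_{y,n}-f_y\|&\le8\rho_{f_y}(m)+4(m+n)\,S_{y,n}/n\qquad(1\le m\le N).\label{eq:err}
\end{align}
For \eqref{eq:err} we took $k=\lceil m/n\rceil$ in \eqref{eq:extrap} and used Lemma~\ref{lem:regular}. The function $\bar S_y$ is defined and nonincreasing on all positive integers.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $p=\max_yp_y$. At level one, $S\le4\kappa+\tau_1\le2\tau_1$, so the first price is at most $2p\tau_1$. It is stored at once. Every stored price is at least $p\tau_1N^{-3/2}$, because $S_{y,n}\ge\tau_n$. Hence only $O(\log N)$ prices occur. At a fixed price, a class outside $\mathcal A$ stays outside, and a class can double at most $\log_2N$ times. This proves that the algorithm stops after $O(\log^2N)$ stages. It respects the budget by construction, and its final price is $\hat\lambda/2$.

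Work on $\Omega$, and let $(m_y)$ attain $\OPT_N$. When the returned densities were stored, we had $p_yS_y\le\hat\lambda n_y$ for all $y$, and $\sum_yn_y\le N/4$. Summing \eqref{eq:err} with weights $p_y$ gives
\begin{equation}\label{eq:lagrange}
\mathcal D_N\le8\,\OPT_N+5\hat\lambda N.
\end{equation}

It remains to bound $\hat\lambda$. Put
\[
w_y=\frac{p_y^{2/3}}{\sum_{y'}p_{y'}^{2/3}},\qquad a_y=\Big\lceil\frac{m_y+Nw_y}{64}\Big\rceil .
\]
Then $\sum_ya_y\le N/32+c\le N/16$. Let $n_y'$ be the levels that the final, refused, doubling would have produced. Either $n_y'=1$, or $n_y'=2n$ for a level $n$ at which $y$ belonged to $\mathcal A$. In the second case $\hat\lambda n/2<p_y\bar S_y(n)$ by \eqref{eq:Sbar}. By monotonicity, either $n<a_y$ or $n<2p_y\bar S_y(a_y)/\hat\lambda$. In all cases
\[
n_y'\le2a_y+4p_y\bar S_y(a_y)/\hat\lambda .
\]
The doubling was refused, so $N<4\sum_yn_y'$. Therefore
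\[
\hat\lambda N\le32\sum_yp_y\bar S_y(a_y).
\]
Lemma~\ref{lem:regular} gives $\rho_{f_y}(a_y)\le192\rho_{f_y}(m_y)$, and $a_y\ge Nw_y/64$ gives $\sum_yp_y\tau_{a_y}\le128\kappa\Delta_N$. Thus $\hat\lambda N\le C\kappa\,\OPT_N+C\kappa^2\Delta_N$, and \eqref{eq:lagrange} proves the bound on $\Omega$. We always have $\mathcal D_N\le2$, so the complement of $\Omega$ adds at most $2/N\le2\Delta_N$ to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
The final level satisfies $n<2/\lambda\le N/4$, so the event $\Omega$ applies with $c=1$. On $\Omega$, for every $m\ge1$,
\[
\|g-f\|\le8\rho_f(m)+4\lambda(m+n).
\]
This follows from \eqref{eq:err} if $S\le\lambda n$ and $m\le N$. Otherwise $\lambda n\ge1$ or $\lambda m\ge1$, and the right-hand side exceeds $2$. If $n>1$, the rule did not stop at $n/2$, so $\lambda n/2<\bar S(n/2)$. As above, $\lambda n\le2\lambda a+2\bar S(a)$ for every integer $a\ge1$. Take $a=m+\lceil\Lambda^{1/3}\lambda^{-2/3}\rceil$ and use $\hat N=4n$ to obtain the claimed bound on $\Omega$. The total loss never exceeds $10$, and $\Omega$ fails with probability at most $\lambda\le(\lambda\Lambda)^{1/3}$.
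\end{proof}

\section{Proof of Theorem \ref{thm:sparse}}

In this section constants may depend on $(r,s_0,s_1,L_0)$.

\noindent{\it Upper bound.}
For each nonempty set $R$ of at most $r$ variables and each $q\le N$, divide $[0,1]^R$ into $q^{|R|}$ equal cubes. Include in $\mathcal K$ the kernel of the orthogonal projection onto functions of $x_R$ that are polynomials of degree at most $\lceil s_1\rceil$ on each cube. This kernel is bounded by $Cq^{|R|}$ and vanishes unless $x_R$ and $z_R$ lie in the same cube. Hence $\kappa\le C$ and $\Lambda\le C\log(dN)$. For $R=R_y$, Taylor's theorem and a variance bound give
\[
\rho(f_y,K,m)\le C\big(q^{-s_y}+\sqrt{q^{r_y}/m}\big).
\]
So $\rho_{f_y}(m)\le Cm^{-\alpha_y}$ for $m\le N$. Let $(m_y)$ attain $\Psi_N$. The sizes $\lceil(1+m_y)/4\rceil$ are feasible in \eqref{eq:opt}, so $\OPT_N\le C\Psi_N$, and Theorem~\ref{thm:main} applies.

\noindent{\it Lower bound.}
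Put $b_y=p_y(1+m_y)^{-\alpha_y}$ and $A=1/\min_y\alpha_y$. The optimality conditions for $\Psi_N$ give $\sum_ym_y=N$ and a number $\theta>0$ such that $\alpha_yb_y\le\theta(1+m_y)$, with equality when $m_y>0$. Since $\alpha_y\le1/2$, we have $\Psi_N\ge2\theta N$.

We use Assouad's method \citep{tsybakov2009}. Let $q_y=\lceil(1+m_y)^{1/(2s_y+r_y)}\rceil$. For each $j\le r$, fix a nonzero smooth function $\varphi_j$ supported in $(0,1)^j$, with integral zero and $|\varphi_j|\le1$. With independent uniform signs $\xi_{y,v}$, set
\[
f_y(x)=1+\eta q_y^{-s_y}\sum_{v\in\{0,\dots,q_y-1\}^{r_y}}\xi_{y,v}\,\varphi_{r_y}(q_yx_{R_y}-v).
\]
For a small constant $\eta\le1/2$, these densities belong to the model. Let $N_y$ be the number of observations requested from class $y$, and let $\bar N_y$ be its expectation averaged over the signs.

By the chain rule, reversing $\xi_{y,v}$ changes the law of the whole experiment by a Kullback--Leibler divergence of at most $C\eta^2\E_\xi N_y/(1+m_y)$. Suppose that $\bar N_y\le A(1+m_y)$. For small enough $\eta$, the inequalities of Pinsker and Jensen show that the corresponding total variation distance, averaged over $\xi$, is at most $1/2$. Every guess of $\xi_{y,v}$ then errs with probability at least $1/4$. Summing over the cubes gives $p_y\E\|\hat f_y-f_y\|\ge b_y/C$, on average over the signs.

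The remaining classes satisfy $b_y\le A\theta(1+m_y)\le\theta\bar N_y$. Their $b_y$ sum to at most $\theta N\le\Psi_N/2$. This proves the lower bound.

For equal priors, Jensen's inequality gives $\Psi_N\ge(1+N/c)^{-s_1/(2s_1+1)}$, which implies the last assertion. \qed

\section{Proof of Theorem \ref{thm:limits}}

We use moment matching for Poisson mixtures, as in \citet{wu2016} and \citet{canonne2022}, at several scales at once. Constants in this section may depend on $J$, and limits are taken as an integer $t$ tends to infinity. Put
\[
H=t^{5J+3},\qquad \bar n=t^{10J+7},\qquad N=H\bar n=t^{15J+10},\qquad D=t^{15J+7},
\]
and let $n_0=0$. For $1\le j\le J$, let
\[
n_j=\bar n\,t^{5j-4},\qquad B_j=D/(tn_j)=t^{5(J-j)+3}.
\]

There are $c=2H$ classes, in $H$ pairs. Pair $i$ is supported on $I_i=[i-1,i)$, which is divided into $D$ equal cells, and $\mu$ is Lebesgue measure. The two kernels are the histogram on the intervals $I_i$ and the histogram on the cells. The second class of each pair is uniform and has prior $1/(5H)$. The first has prior $4/(5H)$ and density $W_l/\bar W$ on cell $l$. Here $W_1,\dots,W_D$ are independent nonnegative weights with a common law, and $\bar W$ is their average. If $\bar W=0$, we take the uniform density.

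\medskip
\noindent{\it Step 1: laws of the weights.}
For a finitely supported positive measure $\sigma$ on $\{0\}\cup[2,\infty)$, define $\nu_\sigma$ by
\[
\int\phi\,d\nu_\sigma=\phi(1)+\int\Big\{\frac{2\phi(1/2)}{x-1/2}-\frac{2\phi(1)}{x-1}+\frac{\phi(x)}{(x-1/2)(x-1)}\Big\}\,d\sigma(x).
\]
The expression in braces is the divided difference of $\phi$ at $1/2,1,x$. Hence $\nu_\sigma$ has total mass one and mean one, and its variance is the mass of $\sigma$. Let $k=15J+5$. If two measures $\sigma$ have the same moments of orders $0,\dots,k$, then the corresponding $\nu_\sigma$ have the same moments of orders $0,\dots,k+2$.

Start from $\sigma_J=(\delta_0+3\delta_2)/8$, for which $\nu_{\sigma_J}=\delta_0/4+\delta_1/2+\delta_2/4$. For $j=J-1,\dots,1$, suppose that $\sigma_{j+1}$ is supported in $[0,B_j]$ and has mass at most $C$. Integrating the Lagrange basis polynomials for the nodes $B_j,2B_j,\dots,(k+1)B_j$ against $\sigma_{j+1}$ gives a signed measure $\omega_j=\omega_j^+-\omega_j^-$ on these nodes. It has the same moments as $\sigma_{j+1}$ up to order $k$. Its total variation is at most $C$, since the basis polynomials are bounded on $[0,B_j]$ by a constant depending on $k$. Put $\sigma_j=\sigma_{j+1}+\omega_j^-$. The construction can continue because $B_{j-1}/B_j=t^5\ge k+1$.

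Let $\nu_*$ correspond to $\sigma_1$, let $\nu_0=\delta_1$, and for $1\le j<J$ let $\nu_j$ correspond to $\omega_j^++\sum_{h<j}\omega_h^-$. Atoms of $\sigma$ in $[B_j,\infty)$ remove a mass of only $O(1/B_j)$ from the point $1$, and add mass elsewhere. So for large $t$ all these are probability laws, with mean one and variance at most $C$. They have three further properties:
\begin{enumerate}
\item[(i)] $\nu_*(\{0\})=\nu_*(\{2\})=1/4$;
\item[(ii)] under $\nu_j$, $1\le j<J$, we have $W\ge1/2$ and $\E|W-1|\le C/B_j$;
\item[(iii)] for $1\le j<J$, the difference $\nu_*-\nu_j$ is supported in $[0,(k+1)B_j]$ and annihilates polynomials of degree at most $k+2$.
\end{enumerate}
For (iii), note that the two underlying measures differ by $\sigma_{j+1}-\omega_j$. Under each law, Chebyshev's inequality gives $P(|\bar W-1|>1/2)\le C/D$. We say that a pair has type $*$ or type $j$ according to the law of its weights.

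\medskip
\noindent{\it Step 2: types $*$ and $j$ cannot be told apart from $n_j$ observations.}
Generate the observations of the first class of a pair as the successive locations in a Poisson process on $I_i\times[0,\infty)$, with intensity $W_l$ over cell $l$. For $j\ge1$, at least $n_j$ points arrive by time $4n_j$ with probability $1-o(1)$. The cell counts are sufficient for the process up to that time. Given the type, they are independent Poisson mixtures with parameter $4n_jW/D$.

On the support in (iii), this parameter is at most $\theta_0=4(k+1)/t$. Expand the Poisson probabilities in powers of the parameter. By (iii), the laws of one count under types $*$ and $j$ differ in total variation by at most
\[
2\sum_{q\ge k+3}\frac{(2\theta_0)^q}{q!}=O(t^{-k-3}).
\]
Since $Dt^{-k-3}=1/t$, the laws of the first $n_j$ observations under the two types differ by $o(1)$. This is trivially true for $j=0$ as well.

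\medskip
\noindent{\it Step 3: pairs of type $*$ receive few observations.}
For part (a), give the pairs independent types. Type $*$ has probability $t/H$. Type $j$ has probability $\pi_j=t^{-5j}$ for $1\le j<J$, and type $0$ has the remaining probability $\pi_0\ge1/2$.

For $0\le j<J$, let $E_{ij}$ be the event that the first class of pair $i$ has at most $n_j$ observations after stage $j$, and more than $n_{j+1}$ after stage $j+1$. This event is determined by the first $n_j$ observations of that class, the sequences of the other classes, and the randomization. The last two are independent of the type and weights of pair $i$. The budget implies $\sum_iP(E_{ij})\le N/n_{j+1}$. By Step 2,
\[
\frac1H\sum_iP(E_{ij}\mid\text{pair $i$ has type }*)\le\frac{\bar n}{\pi_jn_{j+1}}+o(1)\le\frac2t+o(1).
\]
If none of $E_{i0},\dots,E_{i,J-1}$ occurs, the class ends with at most $n_J$ observations. Writing $G_i$ for the latter event, we conclude that
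\begin{equation}\label{eq:few}
\frac1H\sum_iP(G_i\mid\text{pair $i$ has type }*)=1-o(1),
\end{equation}
uniformly over rules with at most $J$ stages.

\medskip
\noindent{\it Step 4: the resulting classification error.}
Condition on pair $i$ having type $*$. Reveal its Poisson process up to time $4n_J=4Dt^{-4}$, together with the sequences of all other classes and the randomization. With probability $1-o(1)$, the number of revealed points of the process lies between $n_J$ and $D/2$. The intersection $G_i'$ of this event with $G_i$ is determined by what was revealed, and on $G_i'$ so is the classifier.

On $G_i'$ at least half of the cells are empty. By (i), in an empty cell the conditional probabilities of $W_l=0$ and of $W_l=2$ are each at least $e^{-8/t^4}/4\ge1/5$. Let $\Xi_i$ be the measure of the set of points of $I_i$ at which either $W_l=0$ and the first class is predicted, or $W_l=2$ and it is not. Then $\E\,\Xi_i\ge P(G_i')/10$. When $|\bar W-1|\le1/2$, the interval $I_i$ contributes at least $\Xi_i/(5H)$ to the excess error. Removing the conditioning and using \eqref{eq:few}, we get
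\begin{equation}\label{eq:lower}
\E(L_N-L^\star)\ge\Big(\frac1{50}-o(1)\Big)\frac tH,
\end{equation}
where the expectation includes the random densities.

\medskip
\noindent{\it Step 5: the oracle.}
Let $Q$ be the number of pairs of type $*$. Give the first class of each such pair $\lfloor N/(2Q)\rfloor$ observations and the fine histogram. Give every other class one observation and the coarse histogram, which returns the uniform density on its interval. This allocation is feasible.

A fine histogram from $m$ observations has risk at most $\sqrt{D/m}$. Since $Q$ is binomial with mean $t$ and $D/N=t^{-3}$, the pairs of type $*$ contribute on average at most
\[
\frac2H\sqrt{D/N}\;\E Q^{3/2}\le\frac CH .
\]
The first class of any other pair is within $2D^{-1}\sum_l|W_l-1|$ of the uniform density. By (ii), these pairs contribute on average at most $C\sum_{j\ge1}\pi_j/B_j\le C/H$. Finally, $\Delta_N\le\sqrt{2\Lambda/\bar n}\le1/H$ for large $t$. Thus $\E(\OPT_N+\Delta_N)\le C/H$. By \eqref{eq:lower}, some realization of the densities satisfies
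\[
\E L_N-L^\star\ge\gamma_J\,t\,(\OPT_N+\Delta_N).
\]
As $t=N^{1/(15J+10)}$, this proves (a).

\medskip
\noindent{\it Step 6: part (b).}
Take $J=2$. Now give each pair type $*$ with probability $t/H$, and type $1$ otherwise. Consider the event that a rule ever requests more than $n_1$ observations from the first class of pair $i$. Whatever the number of stages, it is determined by the first $n_1$ of them, the other sequences and the randomization. Its probability given type $1$, averaged over $i$, is at most $2\bar n/n_1=2/t$. Step 2 therefore gives \eqref{eq:few}, and Step 4 gives \eqref{eq:lower}.

Use the allocation of Step 5. On a pair of type $1$, the resulting classifier always predicts the first class. By (ii), this is the Bayes decision whenever $\bar W\le2$. Such pairs thus contribute on average at most $C/D\le C/H$ to the excess error. The pairs of type $*$ contribute at most $C/H$, by the pointwise form of \eqref{eq:ryzin} and Step 5. Hence $\E(\OPT_N^{\rm cl}+\Delta_N)\le C/H$, and (b) follows as before, with $t=N^{1/40}$. \qed

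\end{document}
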